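# Position Pruning Changes the Policy That DPO Learns: A Maximum Principle and Constant Regret at Vanishing Loss Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Position pruning trains direct preference optimization (DPO) on a uniform random subset of response positions. Its existing guarantees improve with response length, which suggests that long responses can be pruned safely. We determine the policy that the pruned objective selects and reach the opposite conclusion. When every context has a token unseen in the data, omitting even one position forces the token log-ratios at every stationary policy to form a martingale. No observed token can then gain more log-probability than a closing token does, and the change in token log-odds is attenuated by the number of positions remaining. With full coverage, on-policy data and correct Bradley–Terry labels, every minimizer can be worse than the reference. When token probabilities are bounded below and the reward depends on a fixed number of opening tokens, every minimizer on length-$T$ responses has loss gap $O(1/T)$ but constant regret, whereas unpruned DPO has regret $O(1/T)$.

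## 1 Introduction

DPO fits a reward through policy–reference log-ratios, so that fitting the preferences also yields the KL-regularized optimal policy (Rafailov et al., 2023). Wu et al. (2026) reduce its cost by sampling the scored positions, the executed prefix, or the differentiated response. For position pruning they prove a loss gap of order $1/T$ under bounded token log-ratios, and a parameter displacement of the same order under a curvature assumption. Their bound for sequence pruning does not decay with length.

A small loss gap says that the sum of the token log-ratios is nearly correct on the training distribution. Generation also depends on where that sum is placed. A model can give a bad answer a low score by avoiding it. It can also give the answer and then distort all the text that follows. We therefore ask: *which of these policies does position pruning select?*

It selects the second. A penalty on one token disappears when that token is masked, while a penalty spread over all later tokens survives every mask.

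Our contributions are:

- a mean-value property and a maximum principle for position-pruned DPO, which imply that its optimum can be worse than the reference under full coverage (Sec. 3.2).
- an attenuation law for token log-odds, with a bound uniform in the length and the number of scored positions, and its leading term for rewards decided before the end of the response (Sec. 3.3).
- constant regret at vanishing loss gap for references with no rare tokens, and a comparison showing that sequence pruning avoids the attenuation (Secs. 3.4, 3.5 and 4).

## 2 Related Work

**Token selection in preference optimization.** SamPO samples tokens uniformly to remove length bias (Lu et al., 2024), and Wu et al. (2026) do so to save computation. Other methods use attention weights (Huang et al., 2026) or fixed vocabulary masks (Saini et al., 2026). The bounds of Wu et al. are the closest guarantees for uniform sampling that we know. Our results do not contradict them, since in our settings their hypotheses need not hold uniformly in $T$.

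**Reward redistribution.** The closest mechanism is in Ren et al. (2022). They show that subsampling steps in least-squares return decomposition adds a within-trajectory variance penalty. They also solve the case of one sampled step, recovering the uniform redistribution of Gangwani et al. (2020). That optimal smoothing under gradually arriving information produces a martingale goes back to Hall (1978). We treat the pairwise logistic loss with any number of omitted positions. The smoothed quantity is now the policy itself, and its normalization turns smoothing into a loss of reward.

**Likelihood displacement.** Razin et al. (2025) explain falling likelihoods through gradient flow and embedding geometry, and Pipano et al. (2026) design losses that resist the effect. Without coverage, some DPO minimizers place mass on unseen responses (Xu et al., 2024; Song et al., 2024). The failure here affects every minimizer and persists under full coverage, where unpruned DPO has a unique and correct solution.

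## 3 The Policy Selected by Pruning

### 3.1 Formulation

We use a free softmax over $V\ge2$ tokens at every context, so prompts decouple and we fix one. Let $\mathcal D$ be a law on pairs $(y_w,y_l)$ from a finite prefix-free set of responses. A *node* is a nonempty prefix of a response occurring in $\mathcal D$, and a *context* is a proper prefix. Nodes with the same parent are *siblings*. For a reference $\mu$ that is positive on nodes, write

$$u(sa)=\log\frac{\pi(a\mid s)}{\mu(a\mid s)},\qquad u_t(y)=u(y_{\le t}).$$

For a response of length $T$, let $S$ be a uniform $k$-subset of its positions. With $\beta>0$, $\ell(z)=\log(1+e^{-z})$ and independent masks, the position-pruned objective of Wu et al. is

$$Z_S(y)=\frac\beta k\sum_{t\in S}u_t(y),\qquad F_A(\pi)=\mathbb E\,\ell\bigl(Z_S(y_w)-Z_{S'}(y_l)\bigr).$$

The unpruned objective $F$ is the case $k=T$. Retention $\alpha$ means $k=\lceil\alpha T\rceil$.

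We call the data *sparse* if every context has a token that does not extend it to a node. Any dataset with fewer than $V$ responses per prompt is sparse.

Several results use the Bradley–Terry setting, where $\sigma$ is the sigmoid.

**(BT)** Two responses of common length $T\ge2$ are drawn independently from a law $\nu$, and $y$ beats $y'$ with probability $\sigma(r(y)-r(y'))$, where $0\le r\le R$.

If $\nu$ has full support, $F$ has the unique minimizer $\pi^*\propto\mu\,e^{Tr/\beta}$. For siblings it satisfies (Rafailov et al., 2023, 2024)

$$u^*(v)-u^*(v')=\frac T\beta\bigl(Q^*(v)-Q^*(v')\bigr),\qquad Q^*(v)=\frac\beta T\log\mathbb E_\mu[e^{Tr/\beta}\mid v].\tag{1}$$

DPO without length normalization, with KL coefficient $\tau$, corresponds to $\beta=\tau T$. Appendix A collects notation, and Appendix B contains all proofs.

**Lemma 1 (Reduction).** *$F_A$ is a convex function of the vector $u$ and is unchanged by adding a constant to $u$. For sparse data, every real vector is realized by a policy after subtracting a large constant, and a policy is stationary exactly when its $u$ minimizes $F_A$ over all real vectors. Under (BT) with $k<T$, this unconstrained minimizer exists and is unique up to a constant.*

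### 3.2 A Maximum Principle

The first result allows arbitrary labels, dependent pairs and unequal lengths.

**Theorem 1 (Mean-value property).** *Suppose the data are sparse and $1\le k<T$ for every response. At every stationary policy of $F_A$, each nonterminal node $v$ satisfies*

$$u(v)=\sum_a q(a\mid v)\,u(va)$$

*for some strictly positive probability vector $q(\cdot\mid v)$ on its children. Hence the maximum of $u$ is attained at the closing token of a response. If the reference gives every closing token probability at least $1-\eta>0$, then*

$$\pi(a\mid s)\le\frac{\mu(a\mid s)}{1-\eta}\qquad\text{at every node }sa.$$

A predictable end-of-response marker therefore prevents training from appreciably raising any observed token, including those of the best response. One omitted position is enough. The proof applies to every differentiable strictly convex loss, including label-smoothed DPO and the squared loss of Azar et al. (2024).

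The conclusion survives when unseen tokens are merely rare. Let $\mu_0$ be a law on length-$T$ responses with sparse support $\mathcal Y$, under which the last token is determined by the preceding ones. Extend it arbitrarily to other contexts and put $\mu_\varepsilon(a\mid s)=(1-\varepsilon)\mu_0(a\mid s)+\varepsilon/V$.

**Corollary 1 (Worse than the reference under full coverage).** *Fix $k<T$, $\beta$ and $r$. Assume (BT) with $\nu=\mu=\mu_\varepsilon$, and let $\pi_\varepsilon$ be any minimizer of $F_A$. Then*

$$\limsup_{\varepsilon\to0}\pi_\varepsilon(a\mid s)\le\mu_0(a\mid s)\qquad\text{at every node }sa\text{ of }\mathcal Y.$$

*If $r$ is nonconstant on $\mathcal Y$ and every response outside $\mathcal Y$ has reward below $\min_{\mathcal Y}r$, then for all small $\varepsilon>0$,*

$$\mathbb E_{\pi_\varepsilon}r<\mathbb E_{\mu_\varepsilon}r<\mathbb E_{\pi^*}r.$$

In the limit, all probability removed from inferior responses goes to text that the reference almost never produces.

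### 3.3 The Attenuation Law

We next quantify the preference that remains between observed tokens. Put

$$\gamma=\frac{k-1}{T-1},\qquad n_t=1+\gamma(T-t).$$

Here $n_t$ is the expected number of scored positions from $t$ onward, given that a specified one of them is scored. Define

$$h(y)=\mathbb E_{y'\sim\nu}\,\sigma'(r(y)-r(y')),\qquad Q(v)=\frac{\mathbb E_\nu[hr\mid v]}{\mathbb E_\nu[h\mid v]}.$$

**Theorem 2 (Attenuation).** *Assume (BT), sparse data and $1\le k<T$. Every stationary policy of $F_A$ has the following properties, with constants depending only on $R$.*

*(i) For siblings $v,v'$ at depth $t$,*

$$|u(v)-u(v')|\le\frac{Ck}{\beta n_t}\le\frac{CT}{\beta\,(T-t+1)}.$$

*(ii) If $r$ depends only on the first $d\ge1$ tokens, then $u_t=u_d$ for $t>d$. For siblings at depth $t\le d$,*

$$u(v)-u(v')=\frac{k}{\beta n_t}\left[Q(v)-Q(v')+O\!\left(\frac{\log(ek/n_d)}{n_d}\right)\right].$$

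*Moreover, $F(\pi)-\min F=O(n_d^{-2})$.*

At depth $d$, both $Q$ and $Q^*$ equal $r$. At fixed retention with $d\le T/2$, comparison with (1) shows that pruning asymptotically divides the change in log-odds there by $T-d+1$, whatever the retention. The loss gap in this regime is $O(T^{-2})$.

For $\beta=\tau T$, part (i) says that log-odds between observed tokens in the first half of a response move by only $O(1/(\tau T))$. Suppressing unseen tokens during decoding leaves these odds unchanged, so it does not recover the DPO policy. Both parts also hold in the limit of Corollary 1.

### 3.4 References Without Rare Tokens

When no token is rare, lowering later log-ratios is itself noisy. The pruned objective still prefers to do so.

**Theorem 3 (Constant regret at vanishing loss gap).** *Fix $\alpha\in(0,1)$, $\beta$, $p>0$, $d$ and $R$. Assume (BT) with $\nu=\mu$, where $\mu(a\mid s)\ge p$ for every token and context, and let $r$ depend only on the first $d$ tokens. There are $C,c>0$, depending only on the fixed parameters, such that for $T\ge C$ every minimizer $\pi$ of $F_A$ at retention $\alpha$ satisfies*

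$$F(\pi)-F(\pi^*)\le C/T,\qquad |u(v)|\le C\quad\text{at all depths up to }d.$$

*Consequently,*

$$\max r-\mathbb E_\pi r\ge c\,(\max r-\min r),\qquad\text{whereas}\qquad\max r-\mathbb E_{\pi^*}r\le\frac{\beta d\log(1/p)}T.$$

*After each prefix $v$ of length $d$, the laws of the remaining tokens satisfy*

$$\mathrm{KL}\bigl(\mu(\cdot\mid v)\,\|\,\pi(\cdot\mid v)\bigr)\ge\frac T\beta\bigl(\max r-r(v)\bigr)-C\sqrt T.$$

This covers a uniform binary reference at 99% retention. Unpruned DPO penalizes an inferior prefix by order $T$ and leaves its continuation unchanged. Position pruning penalizes the prefix by $O(1)$ and distorts its continuation by order $T$.

### 3.5 Sequence and Branch Pruning

Sequence pruning draws an independent cutoff $M$ for each response and uses the score $\frac\beta M\sum_{t\le M}u_t$. Let $B(y)=\mathbb E_{y'\sim\nu}\,\sigma(r(y)-r(y'))$ be the win rate, and let $B(v)=\mathbb E_\nu[B\mid v]$.

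**Proposition 1.** *Assume (BT) and sparse data. At every stationary policy of the sequence-pruned objective, siblings at a depth $t$ with $\Pr(M=t)>0$ and $B(v)\ge B(v')$ satisfy*

$$u(v)-u(v')\ge\frac{4t}\beta\bigl(B(v)-B(v')\bigr).$$

At $t=3T/4$, a fixed win-rate difference thus moves the log-odds by at least order $T/\beta$ under sequence pruning, and by $O(1/\beta)$ under position pruning. This reverses the ordering suggested by the loss bounds.

Branch pruning preserves the expected gradient (Wu et al., 2026), so it neither causes nor removes the attenuation. Position sampling also preserves it if the margin is computed from all positions and only the differentiated positions are sampled. That follows from linearity, and it forgoes the saving in forward scoring.

## 4 An Exactly Solvable Comparison

Take $V\ge3$ and $\beta=1$. Let $\mu_0$ choose a good or a bad first token with equal probability and then continue deterministically. Let $r$ be the indicator of the good first token. Table 1 gives the limits as $\varepsilon\to0$ in the setting of Corollary 1.

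| Method | Good-to-bad log-odds | Expected reward | Gap in $F$ |
|---|---|---|---|
| Reference | $0$ | $1/2$ | positive |
| Full or Branch | $T$ | $\sigma(T)$ | $0$ |
| Sequence, fixed cutoff $M<T$ | $M$ | $\sigma(M)$ | positive |
| Position, any $k<T$ | $1$ | at most $1/2$ | $0$ |

*Table 1: Population optima. Under Sequence, tokens beyond the cutoff are left at the reference.*

The Full and Sequence rows follow from (1) at lengths $T$ and $M$. For Position, Theorem 1 makes $u$ constant along each of the two responses in $\mathcal Y$. The masks then have no effect, so the optimal constants differ by one and the preferences are fitted exactly. Corollary 1 bounds the reward.

## 5 Conclusion

Position pruning moves credit from the token that determines the reward to the tokens that follow it. This leaves the preference loss almost unchanged and can remove the entire benefit of training. A guarantee for a pruned DPO objective therefore has to control the policy as well as the loss.

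## Limitations

The results concern stationary points and minimizers in an unrestricted policy class. They do not predict the outcome of short LoRA runs such as those of Wu et al., and we report no experiments. Corollary 1 takes $\varepsilon\to0$ at fixed length, and Theorem 3 fixes the number of reward-relevant tokens. The constants are not optimized and grow rapidly with $R$.

## References

- M. G. Azar et al. 2024. A general theoretical paradigm to understand learning from human preferences. *AISTATS*.
- T. Gangwani, Y. Zhou, and J. Peng. 2020. Learning guidance rewards with trajectory-space smoothing. *NeurIPS*.
- R. E. Hall. 1978. Stochastic implications of the life cycle–permanent income hypothesis: Theory and evidence. *Journal of Political Economy*, 86.
- W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *JASA*, 58.
- C. Huang, Z. Li, S.-Y. Chou, and C. Cardie. 2026. Token-weighted direct preference optimization with attention. arXiv:2605.21883.
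- J. Lu et al. 2024. Eliminating biased length reliance of direct preference optimization via down-sampled KL divergence. arXiv:2406.10957.
- I. Pipano, S. Sabach, K. Asadi, and M. Ghavamzadeh. 2026. Displacement-resistant extensions of DPO with nonconvex $f$-divergences. arXiv:2602.06788.
- R. Rafailov et al. 2023. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*.
- R. Rafailov, J. Hejna, R. Park, and C. Finn. 2024. From $r$ to $Q^*$: Your language model is secretly a Q-function. *COLM*.
- N. Razin et al. 2025. Unintentional unalignment: Likelihood displacement in direct preference optimization. *ICLR*.
- Z. Ren, R. Guo, Y. Zhou, and J. Peng. 2022. Learning long-term reward redistribution via randomized return decomposition. *ICLR*.
- H. Saini, S. Jha, Y. Tang, and D. Liu. 2026. Masking frequent tokens sharpens direct preference optimization. arXiv:2609.32445.
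- Y. Song et al. 2024. The importance of online data: Understanding preference fine-tuning via coverage. *NeurIPS*.
- Y. Wu, W. Chen, J. Yang, D. Zeng, and T. Pan. 2026. Stochastic pruning of the DPO computation graph: 1.4× faster training and lower peak memory. arXiv:2610.29538.
- S. Xu et al. 2024. Is DPO superior to PPO for LLM alignment? A comprehensive study. *ICML*.

## Appendix A. Notation

**Scores.** Write $x_t=\beta u_t/k$, so that $Z=Z_S(y)=\sum_{t\in S}x_t$. Write $\bar u=T^{-1}\sum_tu_t$.

**Bradley–Terry quantities.** Under (BT), expectations are over $y\sim\nu$ and the mask, and $(y',Z')$ is an independent copy of $(y,Z)$. Put $\delta=\sigma(-R)$, so $\delta\le B\le1-\delta$. For a node $v$ at depth $t$, define

$$G(z)=\mathbb E\,\sigma(z-Z'),\qquad g_t(y)=\mathbb E_S[G(Z_S(y))\mid t\in S]-B(y),\qquad g(v)=\mathbb E[g_t\mid v].$$

**Constants.** The positive constants $C,c$ may change between occurrences. They depend only on the parameters named in the statement being proved.

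## Appendix B. Proofs

### B.1 Preliminary identities

The sum of $a_i$ over a uniform $j$-subset of $n$ indices has variance

$$\frac{j(n-j)}{n(n-1)}\sum_i(a_i-\bar a)^2\le\frac jn\sum_ia_i^2,\tag{2}$$

with the left side read as zero when $n=1$.

Fix a response with $k<T$ and positions $t\ne j$. Let $W$ be the sum of $x_i$ over a uniform $(k-1)$-subset of the other $T-2$ positions. For any function $f$,

$$\mathbb E_S[f(Z)\mid j\in S]-\mathbb E_S[f(Z)\mid t\in S]=(1-\gamma)\,\mathbb E_W[f(W+x_j)-f(W+x_t)].\tag{3}$$

Indeed, masks containing both positions have probability $\gamma$ under either conditioning, and their contributions cancel.

For a node $v$ at depth $t$, differentiation gives

$$\frac{\partial F_A}{\partial u(v)}=\sum_{y\text{ extending }v}\frac\beta{T(y)}\,\mathbb E_S[\Gamma_y(Z_S(y))\mid t\in S],\tag{4}$$

where $T(y)$ is the length of $y$ and

$$\Gamma_y(z)=\sum_{y'}\Bigl(\mathcal D(y,y')\,\mathbb E\,\ell'(z-Z_{S'}(y'))-\mathcal D(y',y)\,\mathbb E\,\ell'(Z_{S'}(y')-z)\Bigr).$$

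Each $\Gamma_y$ is strictly increasing. Under (BT), $\Gamma_y=2\nu(y)(G-B(y))$, so

$$\frac{\partial F_A}{\partial u(v)}=\frac{2\beta}T\,\nu(v)\,g(v).\tag{5}$$

Also under (BT), the inequality $\ell(z)+\ell(-z)\ge|z|$ gives

$$F_A\ge\delta\,\mathbb E|Z-Z'|.\tag{6}$$

Finally, let $e=Z-r(y)$, $e'=Z'-r(y')$ and $\phi(z)=\sqrt{1+z^2}-1$. The minimum of $F$ is the conditional entropy of the label. The conditional loss has second derivative $\sigma'\le1/4$ and is minimized at $r(y)-r(y')\in[-R,R]$. Taylor's theorem and convexity therefore give, with $c$ depending on $R$,

$$c\,\mathbb E\,\phi(e-e')\le F_A-\min F\le\tfrac18\,\mathbb E(e-e')^2.\tag{7}$$

This includes $k=T$.

### B.2 Proof of Lemma 1

Each margin is linear in $u$ and unchanged by adding a constant. This gives convexity and invariance.

For sparse data, the realizable vectors form the open set on which $\sum_a\mu(a\mid s)e^{u(sa)}<1$ at every context, with the sum taken over children. Any vector enters this set after subtracting a large constant.

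The Jacobian of the children's log-ratios with respect to their logits is $I-\mathbf 1\pi^\top$, where $\pi$ lists their probabilities. Its determinant is $1-\sum_a\pi(a\mid s)>0$. Stationarity is thus equivalent to $\nabla_uF_A=0$, and hence to global minimality.

Under (BT) with $k<T$, suppose all margins vanish. Comparing masks that differ by one swap shows that $u$ is constant along each response. Comparing responses shows that these constants agree. So $F_A$ is strictly convex modulo constants, and by (6) it is coercive modulo constants. ∎

Minimizing policies also exist when $\nu=\mu$ has full support. Normalization gives $\min u\le0\le\max u$, so the same coercivity makes sublevel sets compact.

### B.3 Proof of Theorem 1

Let $v$ be nonterminal at depth $t$. By Lemma 1, (4) vanishes at $v$ and at each child of $v$. Every response through $v$ passes through exactly one child. Sum the children's equations, subtract the equation for $v$, and apply (3):

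$$0=\sum_{y\text{ extending }v}\frac{\beta(1-\gamma(y))}{T(y)}\,\mathbb E_W\bigl[\Gamma_y(W+x_{t+1})-\Gamma_y(W+x_t)\bigr].$$

Since $\gamma(y)<1$ and $\Gamma_y$ is strictly increasing, the summand equals $\omega_y\,(u_{t+1}(y)-u(v))$ for some $\omega_y>0$. If the two log-ratios coincide, take $\omega_y=1$. Grouping by child and normalizing gives $q$.

Every nonterminal node therefore has a child with at least its value. Following such children ends at a closing token, whose log-ratio is at most $-\log(1-\eta)$. ∎

### B.4 Proof of Corollary 1

Let $F_A^\varepsilon$ denote the objective. Let $F_A^0$ be the objective with data law $\mu_0$, viewed as a function of the values of $u$ on the nodes of $\mathcal Y$. By Lemma 1, a minimizer $u^\circ$ of $F_A^0$ is realized, relative to $\mu_0$, by a fixed positive policy $\hat\pi$.

Relative to $\mu_\varepsilon$, the log-ratios of $\hat\pi$ converge to $u^\circ$ on these nodes and are $O(\log(1/\varepsilon))$ elsewhere. A pair leaves $\mathcal Y^2$ with probability at most $2T\varepsilon$. Let $u^\varepsilon$ be the log-ratios of $\pi_\varepsilon$ on the nodes of $\mathcal Y$. Since the loss is nonnegative,

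$$(1-\varepsilon)^{2T}F_A^0(u^\varepsilon)\le F_A^\varepsilon(\pi_\varepsilon)\le F_A^\varepsilon(\hat\pi)\longrightarrow F_A^0(u^\circ).$$

Coercivity and uniqueness imply $u^\varepsilon-c_\varepsilon\to u^\circ$ for some constants $c_\varepsilon$.

The same display shows that pairs outside $\mathcal Y^2$ contribute $o(1)$ to $F_A^\varepsilon(\pi_\varepsilon)$. By Jensen's inequality they also contribute $o(1)$ to its unpruned loss. Thus log-ratio differences and the loss gap converge to their values for the sparse problem.

By Theorem 1, $u^\circ$ is maximal at a closing token. Its reference probability is at least $1-\varepsilon$, so $\max u^\varepsilon\le-\log(1-\varepsilon)+o(1)$. This proves the first claim.

If $r$ is nonconstant on $\mathcal Y$, then $u^\circ$ is nonconstant. Otherwise (5) at a best response $y$ would require $B(y)=1/2$, although $B(y)>1/2$. Hence $\limsup_{\varepsilon\to0}\min u^\varepsilon<0$.

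Every limit point $\pi_0$ of the response laws therefore has $\pi_0\le\mu_0$ on $\mathcal Y$, with strict inequality somewhere. The missing mass lies on responses of strictly lower reward, so $\mathbb E_{\pi_0}r<\mathbb E_{\mu_0}r$. Compactness gives the first strict inequality for small $\varepsilon$. The second holds because exponential tilting by a nonconstant reward increases its mean. ∎

### B.5 Proof of Theorem 2(i)

The conclusions are invariant under adding a constant to $u$, so we normalize $\mathbb EZ=0$. Since $F_A\le\log2$ at a minimizer, (6) gives $\mathbb E|Z|\le1/\delta$. By Markov's inequality there is $K=K(R)$ with

$$G(-K)\le\delta/2,\qquad G(K)\ge1-\delta/2.$$

**A constraint at each node.** Write $\mathbb E_*$ for expectation over masks conditioned on $T\in S$. At a complete response, (5) gives $\mathbb E_*G(Z_S(y))=B(y)$.

Fix $y$ and define $Z^{(t)}=\sum_{i\in S}x_{\min(i,t)}$. By Theorem 1, the node $y_{\le t}$ has one extension along which $x$ is nondecreasing from $t$ onward and one along which it is nonincreasing. Their scores bound $Z^{(t)}$ above and below for every mask. Hence

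$$\delta\le\mathbb E_*G(Z^{(t)})\le1-\delta.\tag{8}$$

**Decomposition.** Put

$$P_t=\sum_{i\in S,\ i<t}x_i,\qquad\xi_t=\frac{|S\cap[t,T]|}{n_t},\qquad m_t=\mathbb E_*Z^{(t)}=\gamma\sum_{i<t}x_i+n_tx_t.$$

Let $A_t=\max_{i\le t}|m_i|$ and $b_i=1/n_{i+1}-1/n_i$. Then $b_i\ge\gamma/n_i^2$ and $\sum_{i<t}b_i\le1/n_t\le1$.

With $m_0=x_0=0$, we have $m_t-m_{t-1}=n_t(x_t-x_{t-1})$. Summation by parts gives

$$x_t=\frac{m_t}{n_t}-\sum_{i<t}b_im_i,\qquad\text{so}\qquad|x_t|\le\frac{2A_t}{n_t}.\tag{9}$$

Now $Z^{(t)}=\xi_tm_t+Y_t$, where

$$Y_t=(P_t-\mathbb E_*P_t)+(1-\xi_t)\,\mathbb E_*P_t.$$

Set $\Sigma_t=\sum_{i<t}b_iA_i^2$. By (2) and (9), $\operatorname{Var}_*P_t\le4\Sigma_t$. Also $\mathbb E_*\xi_t=1$ and $\operatorname{Var}_*\xi_t\le1/n_t$. Since $\mathbb E_*P_t=n_t\sum_{i<t}b_im_i$, Cauchy–Schwarz gives $(\mathbb E_*P_t)^2\le n_t\Sigma_t$. Therefore $\mathbb E_*Y_t^2\le9\Sigma_t$.

**Bounding $m_t$.** Let $\theta=\delta/32$. If $n_t\le1/\theta$, then $\xi_t\ge1/n_t\ge\theta$. Otherwise Chebyshev's inequality gives $\Pr_*(\xi_t<\theta)\le4/n_t\le\delta/8$. So, with probability at least $1-\delta/4$, both $\xi_t\ge\theta$ and $|Y_t|\le\sqrt{72\Sigma_t/\delta}$.

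Suppose $\theta|m_t|\ge K+\sqrt{72\Sigma_t/\delta}$. On that event, $Z^{(t)}$ has the sign of $m_t$ and magnitude at least $K$. Then $\mathbb E_*G(Z^{(t)})$ is within $3\delta/4$ of $0$ or $1$, contradicting (8). Since $\Sigma_t$ is nondecreasing, it follows that

$$A_t^2\le C\Bigl(1+\sum_{i<t}b_iA_i^2\Bigr).$$

Induction gives $A_t^2\le C\prod_{i<t}(1+Cb_i)\le Ce^C$.

The quantity $m_t$ depends only on $y_{\le t}$, and siblings share $x_1,\dots,x_{t-1}$. Thus

$$u(v)-u(v')=\frac k{\beta n_t}\bigl(m_t(v)-m_t(v')\bigr).\tag{10}$$

This proves the first inequality. The second follows from $Tn_t-k(T-t+1)=(1-\gamma)(t-1)\ge0$. ∎

### B.6 Proof of Theorem 2(ii)

For $t>d$, replace $u_t$ by $\mathbb E[u_t\mid y_{\le d}]$. Labels depend only on the first $d$ tokens, so Jensen's inequality shows that $F_A$ does not increase. By uniqueness, $u_t$ was already a function of $y_{\le d}$. Theorem 1 then gives $u_t=u_d$.

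Put $\zeta=1/n_d$ and $L=\log(ek/n_d)$. Part (i) and (9) give $|x_i|\le C/n_{\min(i,d)}$. Using $\gamma/n_i^2\le b_i$, $\gamma/n_i\le\log(n_i/n_{i+1})$ and $\gamma(T-d+1)\le n_d$, we obtain

$$\max_i|x_i|\le C\zeta,\qquad\gamma\sum_ix_i^2\le C\zeta,\qquad\gamma\sum_i|x_i|\le CL.\tag{11}$$

Write $m(y)=m_T(y)$. For fixed $y$, consider the score $Z$, the score conditioned on $T\in S$, and the variable $W+\theta x_j+(1-\theta)x_t$ with $\theta\in[0,1]$. In each, all but at most two positions are sampled uniformly, with inclusion probability within $2/T$ of $\gamma$. By (2) and (11), each has mean $m(y)+O(\zeta)$ and variance $O(\zeta)$.

Taylor expansion of $\sigma$ in the equation $\mathbb E_*G(Z)=B(y)$ now gives, uniformly in $y$,

$$\mathbb E_{y'}\bigl[\sigma(m(y)-m(y'))-\sigma(r(y)-r(y'))\bigr]=O(\zeta).$$

Let $f=m-r$. Since $m$ and $r$ are bounded, the integrand equals $f(y)-f(y')$ times a factor at least $c$. Taking $y$ to maximize $f$ gives $\max f-\mathbb Ef\le C\zeta$. Taking it to minimize $f$ gives $\mathbb Ef-\min f\le C\zeta$. Hence

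$$m=r+c_0+O(\zeta)\tag{12}$$

for a constant $c_0$. The same holds for $\beta\bar u=\mathbb E_SZ$, so (7) with $k=T$ bounds the loss gap by $C\zeta^2$.

Fix $v$ at depth $t\le d$. By (5), $g$ vanishes at $v$ and at all its descendants. For $j>t$, (3) therefore gives

$$\mathbb E[w_j(x_j-x_t)\mid v]=0,\qquad w_j(y)=\mathbb E_W\int_0^1G'\bigl(W+\theta x_j+(1-\theta)x_t\bigr)\,d\theta.$$

Taylor expansion of $\sigma'$, together with (12), gives $w_j=h+O(\zeta)$. We also have

$$m-m_t=\gamma\sum_{t<j<T}(x_j-x_t)+(x_T-x_t).$$

Sum the preceding equations with these weights. By (11) and $n_t|x_t|\le C$,

$$\bigl|\mathbb E[h\,(m-m_t)\mid v]\bigr|\le C\zeta L.$$

Since $h\ge\sigma'(R)$, (12) yields $m_t(v)=Q(v)+c_0+O(\zeta L)$. Substitution in (10) completes the proof. ∎

### B.7 Proof of Theorem 3

Throughout, $T$ is large, so $k/T\ge c$ and $1-\gamma\ge c$. Every policy has $u\le\log(1/p)$. Every node of depth at most $d$ has probability at least $p^d$.

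**Step 1: the loss gap.** Consider a policy that equals $\mu$ on the first $d$ tokens. At each later context, choose its next-token law so that the KL divergence from $\mu(\cdot\mid s)$ to it is

$$\kappa=\frac{T\,(R-r(y_{\le d}))}{\beta(T-d)}.$$

Such a law exists by continuity. Its log-ratios have conditional mean $-\kappa$ and are at most $\log(1/p)$, so they are at least $-(\kappa+\log(1/p))/p$. Thus $u_t+\kappa$, for $t>d$, are bounded martingale differences. Together with (2), this gives $\mathbb E(Z-r+R)^2\le C/T$.

By (7), a minimizer $\pi$ has $F_A(\pi)-\min F\le C/T$. The loss claim follows because $F\le F_A$ by Jensen's inequality.

From now on all quantities refer to $\pi$. Fixing a suitable value $z_0$ of $e'$ in (7), and then applying Jensen's inequality, gives

$$\mathbb E\,\phi(\beta\bar u-r-z_0)\le\mathbb E\,\phi(Z-r-z_0)\le C/T.\tag{13}$$

**Step 2: the offset $z_0$ is bounded.** Fix $y$, put $\omega=T^{-1}\sum_t(u_t-\bar u)^2$, and let $X$ be the difference of its scores under two independent masks. The equality in (2) gives $\mathbb EX^2\ge c\omega/T$.

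For a continuous convex function of a sample sum, the expectation under sampling without replacement is at most that under sampling with replacement (Hoeffding, 1963, Theorem 4). Hence

$$\mathbb E_S\Bigl(\sum_{t\in S}(u_t-\bar u)\Bigr)^4\le(kT+3k^2)\,\omega^2,$$

and so $\mathbb EX^4\le C\omega^2/T^2$. By the Paley–Zygmund inequality, $X^2\ge c\omega/T$ with probability at least $c$. For any $z$, one of the two scores is at distance at least $|X|/2$ from $z$. Therefore $\mathbb E_S\,\phi(Z-z)\ge c\min(\omega/T,1)$, and (13) gives $\mathbb E\min(\omega,T)\le C$.

Every context has a token with $u\ge0$. By Azuma's inequality, with probability at least $1-e^{-cT}$ at least $pT/2$ positions have $u_t\ge0$. On that event, $\bar u<0$ implies $\omega\ge p\bar u^2/2$.

By Markov's inequality, some response in this event also has $\omega\le C$ and $|\beta\bar u-r-z_0|\le1$. Thus $|z_0|\le C$. Using (13) and $|u_t|\le2\log(1/p)-u_t$, we obtain, for a constant $C_1$,

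$$\frac1T\sum_t\mathbb E|u_t|\le C,\qquad\Pr(\bar u<-C_1)\le C/T.\tag{14}$$

**Step 3: most responses reach a context with bounded log-ratios.** Call a context *mild* if all its tokens have $u\ge-K$. Let $J$ be the first position after $d$ whose context is mild, with $J=\infty$ if there is none.

By Azuma's inequality, with probability at least $1-e^{-cT}$ at least $pT/4$ positions after $d$ carry a token minimizing $u$ at its context. If also $J=\infty$, then $\bar u\le\log(1/p)-Kp/4$. Fix the constant $K$ so that this is below $-C_1$. Then (14) gives

$$\Pr(J=\infty)\le C/T.\tag{15}$$

**Step 4: the normalization multiplier at a mild context.** By (5), stationarity in the logits at $s$ reads

$$g(sa)=\lambda(s)\,e^{u(sa)},\qquad\lambda(s)=\sum_a\mu(a\mid s)\,g(sa).\tag{16}$$

Let $s$ be mild. Replace $\pi(\cdot\mid s)$ by the law $\tilde\pi$ that puts mass $3/4$ on a token least likely under $\pi(\cdot\mid s)$ and spreads the rest uniformly. Pinsker's inequality gives $\mathrm{KL}(\pi(\cdot\mid s)\|\tilde\pi)\ge1/8$. Both laws are bounded below, so $u$ changes by at most $C$, and only at the children of $s$.

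A score thus changes by at most $C/T$, and only on responses through $s$. By (5), (16) and $\ell''\le1/4$, the change in $F_A$ is at most

$$-\frac{2\beta}T\,\mu(s)\,\lambda(s)\,\mathrm{KL}(\pi(\cdot\mid s)\|\tilde\pi)+\frac{C\mu(s)}{T^2}.$$

Minimality makes this nonnegative. Hence $\lambda(s)\le C/T$.

**Step 5: transfer to the opening tokens.** Let $v$ have depth $t\le d$. The event $\{J=j\}$ is determined by $y_{<j}$, so Step 4 gives

$$\mathbb E[g_J\mathbf 1_{J<\infty}\mid v]=\mathbb E[\lambda(y_{<J})\mathbf 1_{J<\infty}\mid v]\le C/T.$$

Apply (3) to each response with $j=J$. Using $|g_t|\le1$, (15) and $u_J\ge-K$, we get

$$g(v)\le\frac CT-(1-\gamma)\,\mathbb E\Bigl[\mathbf 1_{J<\infty}\bigl(G(W-\beta K/k)-G(W+\beta u(v)/k)\bigr)\Bigm|v\Bigr].\tag{17}$$

Since $u(v)\le\log(1/p)$ and $0\le G'\le1/4$, it follows that

$$g(v)\le C/T.\tag{18}$$

Suppose now that $u(v)=-D<-K$. For each response with $J<\infty$, the variable $W+x_J$ is its score conditioned on $\{J\in S,\ t\notin S\}$. This mask event has probability $(k/T)(1-\gamma)\ge c$. By (6) and $|x_J|\le C/T$,

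$$\mathbb E\bigl[|W-Z'|\,\mathbf 1_{J<\infty}\mid v\bigr]\le C.$$

With conditional probability at least $1/2$, we therefore have $J<\infty$ and $|W-Z'|\le C$. On this event,

$$\sigma(W-Z'-\beta K/k)-\sigma(W-Z'-\beta D/k)\ge c\min\bigl((D-K)/T,\,1\bigr),$$

and elsewhere the difference is nonnegative. So (17) gives

$$T\,g(v)\le C-c\min(D-K,\,T).\tag{19}$$

**Step 6: bounded opening log-ratios.** Let $D\ge0$ be the maximum of $-u$ over nodes of depth at most $d$. By symmetry of the pair,

$$\frac1T\sum_j\mathbb Eg_j=\mathbb EG(Z)-\mathbb EB=\tfrac12-\tfrac12=0.$$

By (3), $|g_j-g_t|\le\frac\beta{4k}|u_j-u_t|$. Thus (14) gives $\mathbb Eg_t\ge-C(1+D)/T$ for $t\le d$.

Combining this with (18) and $\mu(v)\ge p^d$ gives $g(v)\ge-C(1+D)/T$ at every node of depth at most $d$. The multipliers $\lambda$ at the parents of these nodes are averages of these values, so they satisfy the same bound.

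If $D>K$, apply (16) and (19) at a node attaining $D$:

$$-C(1+D)e^{-D}\le T\,g(v)\le C-c\min(D-K,\,T).$$

The left side is at least $-C$, so $\min(D-K,T)\le C$. For large $T$ this forces $D\le C$.

**Step 7: consequences.** Every prefix of length $d$ has probability at least $(pe^{-C})^d$ under $\pi$. Applying this to a worst prefix gives the regret lower bound. For $\pi^*$, nonnegativity of $\mathrm{KL}(\pi^*\|\mu)$ gives

$$\mathbb E_{\pi^*}r\ge\frac\beta T\log\mathbb E_\mu e^{Tr/\beta}\ge\max r-\frac{\beta d\log(1/p)}T.$$

For $v$ of length $d$, let $H(v)$ be the divergence in the statement. The chain rule and Step 6 give $T\,\mathbb E[\bar u\mid v]=-H(v)+O(1)$. By (13) and Jensen's inequality, $\beta\,\mathbb E[\bar u\mid v]=r(v)+z_0+O(T^{-1/2})$. Subtracting the same relations for a best prefix $v^*$ gives

$$H(v)-H(v^*)=\frac T\beta\bigl(\max r-r(v)\bigr)+O(\sqrt T).$$

The last claim follows from $H(v^*)\ge0$. ∎

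### B.8 Proof of Proposition 1

For $v$ at depth $t$, let $z(v)=\frac\beta t\sum_{i\le t}u(v_{\le i})$. This is an invertible linear change of variables. By the Jacobian argument of Lemma 1, the derivative of the objective in each $z(v)$ vanishes at a stationary policy.

Put $G_P(z)=\mathbb E\,\sigma(z-z(y'_{\le M'}))$. The derivative in $z(v)$ is

$$2\Pr(M=t)\,\nu(v)\,\bigl(G_P(z(v))-B(v)\bigr),$$

so $G_P(z(v))=B(v)$ whenever $\Pr(M=t)>0$. Since $0<G_P'\le1/4$, we have $z(v)-z(v')\ge4(B(v)-B(v'))$. For siblings, $u(v)-u(v')=\frac t\beta(z(v)-z(v'))$, which proves the claim. ∎
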